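# Learned One-Group Priors Are Asymptotically Bayes Optimal under Sparsity for Every Signal Distribution, up to a Sharp Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative belief procedures built on a scale family of one-group priors are known to be asymptotically Bayes optimal under sparsity (ABOS) when the nonzero means are centered Gaussian vectors of fixed dimension. We remove both restrictions. For $m$ tests in any dimension $k$, with signal proportion $p$ and an arbitrary signal distribution, we determine the minimax excess Bayes risk per expected signal. Under symmetric loss, our formula has error $O(\log\log(1/p)/\sqrt{\log(1/p)})$, uniformly in $k$ and in $p\ge 1/m$. The minimax value is attained by a relative belief procedure whose smooth one-group prior is learned from the data. This yields a necessary and sufficient condition for ABOS to be attainable uniformly over all signal distributions. When $p=m^{-\beta}$ with $0<\beta<1$ and $k\sim\kappa\log m$, the minimax excess risk tends to zero if $\frac{\kappa}{2}\log(1+2/\kappa)<1-\beta$, and to one under the opposite strict inequality. We also find its limit in the critical window. Priors with a single scale hyperparameter suffice when $k=o(\sqrt{\log m}/\log\log m)$, and spherically symmetric priors cannot go further.

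## 1 Introduction

In sparse multiple testing, a natural benchmark is the Bayes oracle, which knows both the proportion of signals and their distribution. Bogdan et al. (2011) call a procedure asymptotically Bayes optimal under sparsity (ABOS) if the ratio of its Bayes risk to that of the oracle tends to one.

Much later work asks whether a continuous one-group prior can reach this benchmark. Positive answers were obtained for heavy-tailed global–local priors (Ghosh & Chakrabarti, 2017; Qin & Ghosh, 2025), and then for normal and uniform priors used through the relative belief ratio (Liang et al., 2026). Anonymous (2026) extends the latter result to weighted losses and to every scale family whose base density is bounded, and positive and continuous at the origin.

These theorems take the nonzero means to be centered Gaussian, with covariance proportional to that of the noise, and keep their dimension $k$ fixed. The oracle then thresholds the length of each observation, so only one number has to be learned. Under a general signal distribution, the oracle also knows the directions in which signals lie. This knowledge becomes more valuable as $k$ grows, and it is not clear that a data-driven procedure can keep up.

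We determine exactly when it can. Call a procedure *universally ABOS* if its excess Bayes risk, per expected signal, vanishes uniformly over all signal distributions. Our contributions are as follows.

1. We find the minimax excess risk over all signal distributions in every dimension, with an explicit remainder. We attain it with an empirical Bayes relative belief procedure that knows neither the sparsity nor the signal distribution (Theorem 4.2).

2. We give a necessary and sufficient condition for a universally ABOS procedure to exist (Theorem 4.3). Under polynomial sparsity, the transition occurs where the logarithm of the expected number of signals crosses a Gaussian channel capacity (Corollary 4.4):
$$\log(mp)\approx\frac k2\log\Big(1+\frac{2\log m}{k}\Big).$$

3. We determine how far priors with one hyperparameter go. With a new choice of scale, every family of Anonymous (2026) is universally ABOS in low dimension (Theorem 3.7), whereas the scale estimator used there does not have this property (Proposition 3.5). The dimension range is sharp for fixed priors and for spherically symmetric priors (Theorem 3.8).

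## 2 Related Work

**ABOS under parametric signal distributions.** The closest results are Theorems 3.12, 3.17, 4.8 and 4.15 of Anonymous (2026). They establish ABOS for empirical Bayes relative belief procedures with Gaussian signals, fixed $k$, $p\propto m^{-\beta}$ for $0<\beta<1$, and a loss ratio $\delta=m^{o(1)}$. Theorems 3.7 and 4.2 below each cover all four settings. Neuvial & Roquain (2012) give rates for false discovery rate thresholding in univariate location and scale models. Ghosh & Chakrabarti (2026a,b) treat step-down procedures and one-factor dependence, with scalar Gaussian signals.

**General signals and growing dimension.** Frommlet & Bogdan (2013) allow a fixed, regular univariate signal distribution. Abraham et al. (2024) obtain sharp minimax risks for scalar signals of arbitrary strengths. The case $k=1$ of Theorem 3.7 is close in spirit to these results. Butucea et al. (2023) study the selection of vector-valued means in any dimension. Their criterion is the worst-case risk under a lower bound on the signal norm, so it does not involve an oracle that knows the signal directions. Saha & Guntuboyina (2020) study multivariate nonparametric empirical Bayes estimation under squared error. Romanov et al. (2022) show that channel capacity marks a transition in the sample complexity of learning the centers of a random Gaussian mixture. We know of no earlier critical dimension for ABOS.

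**Sources of the techniques.** Our lower bound uses a random spherical code (Shannon, 1959), as do Romanov et al. (2022). Our upper bound adapts the soft covering argument of information theory (Wyner, 1975; Han & Verdú, 1993). The prior is selected by an excess mass criterion (Polonik, 1995) with a code length penalty (Barron, 1991). Uniformity in $k$ relies on an inequality of Gozlan et al. (2017), who credit it also to van Handel.

## 3 The Universal ABOS Property of Relative Belief Procedures with Scale Priors

### 3.1 Model and Bayes Oracle

Let $k\ge1$. Independently for $i=1,\dots,m$, suppose that
$$X_i\mid\mu_i\sim N_k(\mu_i,I_k),\qquad \mu_i\sim(1-p)\delta_{\{0\}}+pG,\tag{1}$$
where $G$ is any probability measure on $\mathbb R^k\setminus\{0\}$. We test $H_{0i}:\mu_i=0$ against $H_{Ai}:\mu_i\ne0$. A model with known covariance $\Sigma$ and $n$ replicates reduces to (1) through the sufficient statistic $\sqrt n\,\Sigma^{-1/2}\overline X_i$.

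A false rejection costs $\delta_0$ and a missed signal costs $\delta_A$. Let $R_G(\psi)$ be the expected total cost of a procedure $\psi$, and put
$$\delta=\delta_0/\delta_A,\qquad \lambda=\delta(1-p)/p,\qquad L=\log\lambda,\qquad \epsilon_L=\frac{\log L}{\sqrt L}.$$
Write $\gamma=N_k(0,I_k)$ and $P_\mu=N_k(\mu,I_k)$. For a measure $\pi$, define
$$\ell_\mu(x)=\exp\{\mu^\top x-\|\mu\|^2/2\},\qquad \Lambda_\pi(x)=\int\ell_\mu(x)\,\pi(d\mu).$$
Under $H_{Ai}$, the law $Q_G$ of $X_i$ has density $\Lambda_G$ with respect to $\gamma$. Rejecting whenever $X_i$ lies in a fixed set $S$ has risk $mp\delta_A\{\lambda\gamma(S)+Q_G(S^c)\}$.

**Definition 3.1.** *The Bayes oracle rejects $H_{0i}$ when $\Lambda_G(X_i)>\lambda$. It minimizes $R_G$, and its risk is*
$$R_G^{\rm BO}=mp\delta_A\,r_G,\qquad r_G=\int\min(\lambda,\Lambda_G)\,d\gamma\le1.$$

**Definition 3.2.** *The regret of $\psi$ is*
$$\operatorname{Reg}(\psi)=\sup_G\frac{R_G(\psi)-R_G^{\rm BO}}{mp\delta_A}.$$
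*A sequence of procedures is universally ABOS if $\operatorname{Reg}(\psi)\to0$.*

A universally ABOS procedure satisfies $R_{G_m}(\psi)/R^{\rm BO}_{G_m}\to1$ along every sequence with $\liminf r_{G_m}>0$. In each regime of Anonymous (2026), $r_{G_m}$ has a positive limit, so universal ABOS implies the ABOS property studied there. For comparison, the procedure that never rejects has regret one.

Set $\delta_-=\min(\delta,1)$ and
$$A=\log(\delta m),\qquad A_-=\log(\delta\delta_-m).$$
Thus $A_-=A$ whenever $\delta\ge1$.

**Assumption 3.3.** *The parameters satisfy $p\le1/2$, $mp\delta_-\ge1$, $m^{-1/4}\le\delta\le m$ and $L\ge L_0$, where $L_0$ is a sufficiently large constant. In asymptotic statements, $k,p,\delta$ may depend on $m$, and $L\to\infty$.*

Under symmetric loss, this allows every sequence $p\to0$ with $p\ge1/m$. It also holds eventually when $p\propto m^{-\beta}$, $0<\beta<1$, and $\log\delta=o(\log m)$.

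### 3.2 Empirical Bayes Relative Belief Procedures

Proofs for the rest of Section 3 are in Appendix C. Consider a prior density $\pi$ that is positive and continuous at zero. The relative belief ratio at zero is the posterior density there divided by the prior density (Evans, 2015), which equals $1/\Lambda_\pi(x)$ by Bayes' formula. As in Anonymous (2026), we reject when this ratio is below $1/\delta$, that is, on
$$S_\pi=\{x:\Lambda_\pi(x)>\delta\}.$$

**Definition 3.4** (Regular scale family)**.** *Let $c\in(0,1)$. A density $h$ on $\mathbb R^k$ that is continuous at zero is $c$-regular if $\|h\|_\infty\le c^{-k}$ and $h(z)\ge c^k$ for $\|z\|\le c$. Its scale family is $\pi_\tau(\mu)=\tau^{-k/2}h(\mu/\sqrt\tau)$, $\tau>0$.*

For fixed $k$, every density allowed by Anonymous (2026) is $c$-regular for some $c$. The $k$-fold products of one such univariate density are $c$-regular with $c$ independent of $k$.

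For $k=1$, that paper estimates the scale by
$$\widehat\tau=\log m\cdot\min\Big\{m^2,\Big(\frac{d_1m}{\max(1,N)}\Big)^2\Big\},\qquad N=\sum_{i=1}^m\mathbf 1(X_i^2>d_2\log m),\tag{2}$$
where $d_1\ge1$ and $d_2\ge2$. This estimator does not handle general signals.

**Proposition 3.5.** *Let $k=1$, $\delta=1$ and $p=m^{-\beta}$ with $0<\beta<1$. For every fixed $c$-regular $h$, the relative belief procedure with scale (2) has $\liminf_{m\to\infty}\operatorname{Reg}\ge1$.*

We instead choose the prior by estimating the risk of the test it induces.

**Definition 3.6** (Selection of the prior)**.** *Let $\{\pi^\theta:\theta\in\Theta\}$ be a finite family of priors, with rejection regions $S_\theta$ and penalties $K(\theta)\ge0$. Split the indices into two fixed halves of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. On a half of size $n$ with empirical measure $\mathbb P_n$, let $\widehat\theta$ be the first minimizer, in a fixed ordering, of*
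$$(1+\delta)\gamma(S_\theta)-\mathbb P_n(S_\theta)+\frac{K(\theta)\log m}{n\delta_-}.\tag{3}$$
*For $i$ in the other half, reject $H_{0i}$ when $X_i\in S_{\widehat\theta}$. Then exchange the roles of the two halves.*

To specify the candidate scales, let $\rho(y)\ge\sqrt k$ be the solution of
$$J(\rho(y))=y,\qquad J(t)=\frac{t^2-k}{2}-\frac k2\log\frac{t^2}{k}.\tag{4}$$
This is the radius at which the Chernoff bound for the length of a null observation equals $e^{-y}$. Let
$$y_0=\lceil A_-+\log A_-\rceil,\qquad \mathcal Y=\{y\in\mathbb Z:\max(1,\log\delta)\le y\le y_0\}.$$
For $y\in\mathcal Y$, define $\tau_y$ by
$$(2\pi/\tau_y)^{k/2}\|h\|_\infty e^{\rho(y)^2/2}=\delta.\tag{5}$$
Let $\widehat\psi_h$ be the procedure of Definition 3.6 for the priors $\pi_{\tau_y}$, with $K(y_0)=0$ and $K(y)=3\log m$ otherwise.

**Theorem 3.7.** *Let $h$ be $c$-regular. Suppose Assumption 3.3 holds, $\delta\le1/p$ and $k\le\sqrt L$. Then*
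$$\operatorname{Reg}(\widehat\psi_h)\le C\,\frac{k\log L}{\sqrt L},$$
*where $C$ and $L_0$ depend only on $c$. In particular, $\widehat\psi_h$ is universally ABOS if $c$ is fixed and $k=o(\sqrt L/\log L)$.*

### 3.3 The Dimension Limit for Fixed and Spherically Symmetric Priors

All remaining results are governed by the function
$$V_k(L,a)=\sup_{\mu\ne0}P_\mu\big\{\log\ell_\mu(X)>a,\ \|X\|\le\rho(L)\big\}.\tag{6}$$
It is the largest probability that a signal has log likelihood ratio above $a$ at its true location, yet is too short to be found from its length.

**Theorem 3.8.** *Under Assumption 3.3, the bound $\operatorname{Reg}(\psi)\ge V_k(L,L)-C\epsilon_L$ holds in each of the following cases.*

*(i) The procedure rejects when $X_i\in S$, for a nonrandom set $S$ that may depend on $p$.*

*(ii) The procedure rejects when $\|X_i\|>\widehat t$, for an arbitrary statistic $\widehat t$, and $mp\ge\delta$.*

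*Moreover, $V_k(L,L)\to0$ if and only if $k=o(\sqrt L/\log L)$.*

Case (i) covers every prior chosen before the data are seen. Case (ii) covers every spherically symmetric prior estimated from the data and applied to all hypotheses, because $\Lambda_\pi$ is then increasing in $\|x\|$. To pass this limit, we let the prior learn directions.

## 4 The Universal ABOS Property in Arbitrary Dimension

The results of this section are proved in Appendix D.

### 4.1 Learned One-Group Priors and the Minimax Regret

Our candidate priors consist of a wide normal component and some narrow normal components. For $y\in\mathcal Y$, let $g_y>\rho(y)^2/k-1$ be the solution of
$$(1+g)^{-k/2}\exp\Big\{\frac{g\,\rho(y)^2}{2(1+g)}\Big\}=\frac\delta2.\tag{7}$$
The left side equals $e^y\ge\delta$ at $g=\rho(y)^2/k-1$ and then decreases to zero, so $g_y$ exists and is unique. Put
$$w=\frac{k(\log m)^2}{m\delta_-},\qquad \mathcal N=\{\nu\in k^{-1/2}\mathbb Z^k:\|\nu\|\le m\}.$$

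**Definition 4.1** (Mixture family of one-group priors)**.** *Let $\theta=(y,M,\nu_1,\dots,\nu_M)$, where $y\in\mathcal Y$, $M\ge0$ is an integer with $Mw\le1/2$, and $\nu_j\in\mathcal N$. Define*
$$\pi^\theta=(1-Mw)N_k(0,g_yI_k)+w\sum_{j=1}^MN_k(\nu_j,k^{-1}I_k).$$
*Set $K(\theta_0)=0$ for $\theta_0=(y_0,0)$, and $K(\theta)=3\log m+M\log(2|\mathcal N|)$ otherwise. Denote the resulting procedure of Definition 3.6 by $\widehat\psi$.*

Each $\pi^\theta$ has a smooth, bounded and positive density. The procedure $\widehat\psi$ uses only the data and $\delta$. Our main result shows that it is minimax.

**Theorem 4.2.** *There are absolute constants $C$ and $L_0$ such that, under Assumption 3.3 and for every $k\ge1$,*
$$V_k(L,A)-C\epsilon_L\ \le\ \inf_\psi\operatorname{Reg}(\psi)\ \le\ \operatorname{Reg}(\widehat\psi)\ \le\ V_k(L,A_-)+C\epsilon_L.\tag{8}$$
*The infimum ranges over all procedures, including those that know $p$. In particular, for $\delta\ge1$, both the minimax regret and the regret of $\widehat\psi$ equal $V_k(L,A)+O(\epsilon_L)$.*

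*Furthermore, for every procedure $\psi$ there is a $G$ with $r_G\ge1/3$ and*
$$R_G(\psi)/R_G^{\rm BO}\ge1+\tfrac12V_k(L,A)-C\epsilon_L.\tag{9}$$

By (9), the obstruction also applies to the original ratio criterion, with an oracle risk that is not negligible.

To see why the level $A$ appears, suppose the signals are spread over $M$ locations. The oracle finds a signal at $\mu$ once $\ell_\mu(X)$ exceeds $\lambda M$. The data contain about $mp$ signals, so they cannot reveal most of the locations when $M$ is much larger than $mp$. At the boundary $M=mp$, the oracle's cutoff is $\lambda mp\approx e^A$. The upper bound in (8) shows that no signal distribution is harder than this example.

### 4.2 The Critical Dimension

For independent standard normal variables $Z$ and $Z'$, define
$$\Psi(d,\sigma)=\sup_{u\in\mathbb R}\mathbb P(0<u+Z\le d+\sigma Z'),\qquad d_a=\frac{\rho(L)^2-k-2a}{\sqrt{8a}},\qquad \sigma_a=\sqrt{\frac{k}{4a}}.$$

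**Theorem 4.3.** *Suppose Assumption 3.3 holds, $L\to\infty$ and $\log(1/\delta_-)=o(\sqrt{\log m})$. For every sequence of dimensions, both $\inf_\psi\operatorname{Reg}(\psi)$ and $\operatorname{Reg}(\widehat\psi)$ equal $\Psi(d_A,\sigma_A)+o(1)$. A universally ABOS procedure exists if and only if*
$$\limsup_{m\to\infty}(d_A+t\sigma_A)\le0\qquad\text{for every }t>0,$$
*and in that case $\widehat\psi$ is universally ABOS.*

We call $k^*=k^*_m$ a *critical dimension* if two statements hold:

- $\operatorname{Reg}(\widehat\psi)\to0$ whenever $\limsup k/k^*<1$;
- $\inf_\psi\operatorname{Reg}(\psi)\to1$ whenever $\liminf k/k^*>1$.

Above a critical dimension, no procedure has asymptotically smaller regret than the one that never rejects.

**Corollary 4.4.** *For $0<\beta<1$, let $\kappa_\beta$ be the unique positive solution of $\frac\kappa2\log(1+2/\kappa)=1-\beta$.*

*(i) If $p=m^{-\beta+o(1)}$ and $\log\delta=o(\log m)$, then $\kappa_\beta\log m$ is a critical dimension.*

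*(ii) Suppose in addition that $\delta$ is fixed and, for some $x\in\mathbb R$,*
$$\frac k2\log\Big(1+\frac{2A}k\Big)-\log(mp)=\{x+o(1)\}\sqrt{\log m}.$$
*Then the minimax regret and $\operatorname{Reg}(\widehat\psi)$ converge to $\Psi\big((\kappa_\beta+2)x/\sqrt8,\ \sqrt{\kappa_\beta}/2\big)$.*

*(iii) If $\delta$ is fixed, $p\to0$ and $\log(1/p)=o(\log m)$, then $(\log m)^2/\log(1/p)$ is a critical dimension.*

*(iv) If $\delta\ge1$ is fixed, $mp\ge1$ and $\log(mp)=o(\sqrt{\log m})$, then a universally ABOS procedure exists if and only if $k=o(\sqrt{\log m}/\log\log m)$.*

For example, $\kappa_{1/2}\approx0.796$. Under polynomial sparsity, learning the shape of the prior therefore raises the attainable dimension from $o(\sqrt{\log m}/\log\log m)$ to $\kappa_\beta\log m$.

## 5 Discussions

Theorem 4.2 is a statistical result. The family in Definition 4.1 is finite but very large, and we give no efficient algorithm for minimizing (3) over it. A practical procedure with the same guarantee would be valuable.

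Our regret is measured relative to the expected number of signals. It controls the risk ratio when $r_G$ is bounded away from zero, or more generally when $r_G$ is of larger order than the regret. We make no claim about the ratio for stronger signals.

Finally, the least favorable distributions in our proof are unstructured codes. Signal distributions with known structure, such as low rank, should allow larger dimensions. Their critical dimensions remain to be found.

## Reproducibility Statement

The paper contains no experiments. All results are proved in the appendices, and the one nonelementary result taken from the literature is stated in Appendix B.2.

## A Organization and Notation

Appendix B collects Gaussian estimates that hold uniformly in $k$. Appendices C and D prove the results of Sections 3 and 4.

The letters $C$ and $c_0$ denote positive absolute constants that may change between lines. In Appendix C.3 only, $C$ and $L_0$ may depend on $c$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and we put
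$$b=\log m,\qquad s=mp\delta_-\ge1.$$
Assumption 3.3 gives
$$\log\delta\le L\le A_-\le A\le2b,\qquad A_-\ge b/2,\qquad A_--L\le\log(2s).\tag{10}$$
In particular, $b$ is large whenever $L_0$ is, and $\log b/\sqrt b\le C\epsilon_L$.

## B Gaussian Estimates

### B.1 Lengths and Likelihood Ratios

**Lemma B.1.** *For all $k\ge1$ and $y\ge1$:*

*(a) $\sqrt{2y}\le J'(\rho(y))\le2\sqrt y$, and hence $\rho'(y)\le1/\sqrt{2y}$.*

*(b) $\max(2y,2\sqrt{ky})\le\rho(y)^2-k\le2\sqrt{ky}+2y$.*

*(c) $c_0e^{-y}/y\le\gamma\{\|x\|>\rho(y)\}\le e^{-y}$.*

*(d) Under any $P_\mu$, the density of $\|X\|$ is at most one. If $\mu\neq0$, the density of $\log\ell_\mu(X)$ at any $a\ge1$ is at most $1/\sqrt a$.*

*Proof.* (a) On $[\sqrt k,\infty)$ we have $J'(t)=t-k/t\ge0$ and $1\le J''\le2$. Thus $2J'\le(J'^2)'\le4J'$. Since $J$ and $J'$ vanish at $\sqrt k$, integration gives $2J\le J'^2\le4J$. This proves (a), in fact for all $y>0$.

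(b) Integrating $\rho'(y)\ge1/(2\sqrt y)$ gives $\rho(y)\ge\sqrt k+\sqrt y$. Also, (4) can be written as
$$\rho(y)^2=k+2y+k\log\{\rho(y)^2/k\}.\tag{11}$$
These two facts give the lower bound. For the upper bound, let $z=\sqrt{y/k}$. Since $1+2z+2z^2\le e^{2z}$, we have $J(t)\ge kz^2=y$ at $t^2=k(1+2z+2z^2)$.

(c) The upper bound is Chernoff's inequality. By Stirling's formula, the $\chi_k$ density is
$$f_k(t)=\frac{e^{-\vartheta_k}}{\sqrt\pi}\Big(\frac t{\sqrt k}\Big)^{k-1}e^{-(t^2-k)/2}=\frac{e^{-\vartheta_k}}{\sqrt\pi}\,\frac{\sqrt k}{t}\,e^{-J(t)},\qquad0<\vartheta_k<\frac1{6k}.$$
The interval $[\rho(y),\rho(y+1)]$ has length at least $1/(2\sqrt{y+1})$. On it, $J\le y+1$ and $t/\sqrt k\le1+\sqrt{2(y+1)}$. Integrating $f_k$ over this interval gives the lower bound.

(d) The maximum of $f_k$ occurs at $t^2=k-1$ and is at most $\sqrt{e/\pi}<1$. Under $P_\mu$, the law of $\|X\|$ is a Poisson mixture of the laws $\chi_{k+2j}$, so its density is also at most one.

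With $r=\|\mu\|$, the density of $\log\ell_\mu(X)$ at $a$ is $\phi(z)/r$, where $z=(a-r^2/2)/r$. If $r^2\ge a$, this is at most $1/\sqrt a$. Otherwise $z\ge a/(2r)$, and the inequality $\phi(z)\le1/(4z)$ bounds it by $1/(2a)$. □

### B.2 Stability of the Oracle Risk

We use Theorem 1.4 of Gozlan et al. (2017): *if $f:\mathbb R^k\to\mathbb R$ is convex and $\int e^f\,d\gamma=1$, then $\gamma(f\ge t)\le1-\Phi(\sqrt{2t})$ for all $t\ge0$.*

**Lemma B.2.** *For every $G$ and every $u_0\ge\lambda>1$,*
$$\int\min(\Lambda_G,u_0)\,d\gamma\le r_G+\frac{\log(u_0/\lambda)}{\sqrt L}.$$

*Proof.* The function $\log\Lambda_G$ is finite, since $0<\Lambda_G(x)\le e^{\|x\|^2/2}$. It is convex by Hölder's inequality. The cited theorem and the Gaussian tail bound give $\gamma(\Lambda_G>z)\le1/(z\sqrt L)$ for $z\ge\lambda$. The left side of the claim equals $r_G+\int_\lambda^{u_0}\gamma(\Lambda_G>z)\,dz$, and the bound follows. □

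### B.3 Normal Approximation of $V_k$

**Lemma B.3.** *Along any sequence with $L\ge1$ and $a\to\infty$,*
$$V_k(L,a)=\Psi(d_a,\sigma_a)+o(1).$$
*This quantity tends to zero if and only if $\limsup(d_a+t\sigma_a)\le0$ for all $t>0$. It tends to one if $d_a\to\infty$ and $d_a/\sigma_a\to\infty$.*

*Proof.* Put $z=\sqrt{2a}$ and $\|\mu\|=z+u$. The component of $X$ along $\mu$ is $z+Y$, where $Y=u+Z$. The remaining components have squared length $W\sim\chi^2_{k-1}$, independent of $Y$. Let
$$H=\frac{\rho(L)^2-z^2-W}{2z}=d_a+\sigma_a\frac{k-W}{\sqrt{2k}}.$$
The probability in (6) is
$$v(u)=\mathbb P\Big\{Y>\frac{u^2}{2(z+u)},\ Y+\frac{Y^2}{2z}\le H\Big\}\le\bar v(u):=\mathbb P(0<Y\le H).$$

Fix $U>0$ and suppose $z\ge2U$. For $|u|\le U$,
$$\bar v(u)-v(u)\le\mathbb P(0<Y\le U^2/z)+\mathbb P(Y>2U)+\mathbb P(H-2U^2/z<Y\le H)\le\frac{3U^2}z+\Phi(-U).$$
For $u>U$ we have $\bar v(u)\le\mathbb P(U+Z\le H)\le\bar v(U)+\Phi(-U)$. For $u<-U$ we have $\bar v(u)\le\Phi(-U)$. Letting $a\to\infty$ and then $U\to\infty$ gives $V_k(L,a)=\sup_{u\in\mathbb R}\bar v(u)+o(1)$.

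Next, $\bar v(u)=\mathbb E F_u(H)$, where $F_u(x)=\mathbb P(0<u+Z\le x)$ is nondecreasing, 1-Lipschitz and takes values in $[0,1]$. Along a subsequence with $k\to\infty$, the Kolmogorov distance between $H$ and $d_a+\sigma_aZ'$ vanishes by the central limit theorem. Along a subsequence with bounded $k$, both variables differ from $d_a$ by $o(1)$ in mean. In either case, replacing $H$ by $d_a+\sigma_aZ'$ changes $\bar v(u)$ by $o(1)$, uniformly in $u$. This proves the approximation.

The criterion for the limit zero follows from
$$\Phi(-t)\,\mathbb P(0<Z\le d+t\sigma)\le\Psi(d,\sigma)\le(d+t\sigma)_++\Phi(-t).$$
For the last claim, take $u=d_a/2$ in the definition of $\Psi$. □

## C Proofs for Section 3

For a scale family, completing the square gives
$$\Lambda_{\pi_\tau}(x)=(2\pi/\tau)^{k/2}e^{\|x\|^2/2}\,\mathbb E\,h\big((x-Z_k)/\sqrt\tau\big),\qquad Z_k\sim\gamma.\tag{12}$$
This identity appears in Anonymous (2026, Propositions 3.6 and 4.6).

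### C.1 Proof of Proposition 3.5

Choose $r$ and $r'$ with $\beta<r<r'<\min\{1,\beta+(1-\sqrt r)^2\}$, which is possible for $r$ close to $\beta$. Let $G$ be the point mass at $\mu=\sqrt{2rb}$. Under $P_\mu$ we have $\log\ell_\mu(X)\sim N(rb,2rb)$, while $L\sim\beta b$. The region $\{\ell_\mu>L\lambda\}$ and Markov's inequality therefore give
$$r_G\le1/L+P_\mu(\ell_\mu\le L\lambda)\to0.$$

The Gaussian tail bound gives $\mathbb EN\le1+m^{1-\beta-(1-\sqrt r)^2}=o(m^{1-r'})$. Hence $\widehat\tau\ge m^{2r'}$ outside an event of probability $o(1)$. The number of signals has second moment at most $2(mp)^2$, so by Cauchy–Schwarz that event contributes $o(mp)$ expected true rejections.

When $\widehat\tau\ge m^{2r'}$, (12) shows that rejection requires $X_i^2>2r'b-2\log(\sqrt{2\pi}\|h\|_\infty)$. This has probability $o(1)$ under $P_\mu$. The expected number of missed signals is thus $mp\{1-o(1)\}$. □

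### C.2 An Oracle Inequality for the Selected Prior

**Lemma C.1.** *Suppose Assumption 3.3 holds, $K(\theta_0)=0$ and $\sum_{\theta\ne\theta_0}e^{-K(\theta)}\le1/m$. Let $\psi$ be the procedure of Definition 3.6. For every $G$ and every $\theta$ with $\lambda\gamma(S_\theta)\le3/L$,*
$$\frac{R_G(\psi)}{mp\delta_A}\le Q_G(S_\theta^c)+\frac CL+\frac{CbK(\theta)}s.$$

*Proof.* Let $P=(1-p)\gamma+pQ_G$, and for $\theta'\in\Theta$ define
$$F(\theta')=(1+\delta/p)\gamma(S_{\theta'})+Q_G(S_{\theta'}^c).$$
Then $(1+\delta)\gamma(S_{\theta'})-P(S_{\theta'})=p\{F(\theta')-1\}$. Since $\lambda\le1+\delta/p\le3\lambda$, we have $F(\theta)\le Q_G(S_\theta^c)+9/L$. The two halves are independent, so each test has expected cost at most $p\delta_A\mathbb EF(\widehat\theta)$, where $\widehat\theta$ comes from the other half.

Let $W_{\theta'}=\mathbf 1_{S_{\theta'}}-\mathbf 1_{S_\theta}$ and $t=\delta_-/b\le1$. Then
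$$PW_{\theta'}^2\le\gamma(S_{\theta'})+\gamma(S_\theta)+2p\le\frac p{\delta_-}\{F(\theta')+F(\theta)+2\}.\tag{13}$$
Put $D_{\theta'}=nt(\mathbb P_n-P)W_{\theta'}-nt^2PW_{\theta'}^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{D_{\theta'}}\le1$. Define
$$\xi=\max_{\theta'\ne\theta}\{D_{\theta'}-K(\theta')-K(\theta)\}_+.$$
Since $x_+\le e^x$, we obtain $\mathbb E\xi\le\sum_{\theta'\ne\theta}e^{-K(\theta')-K(\theta)}\le2/m$, whether or not $\theta=\theta_0$.

As $\widehat\theta$ minimizes (3),
$$p\{F(\widehat\theta)-F(\theta)\}\le(\mathbb P_n-P)W_{\widehat\theta}+\frac{K(\theta)-K(\widehat\theta)}{nt}\le tPW_{\widehat\theta}^2+\frac{2K(\theta)+\xi}{nt}.$$
Combining this with (13) and $n\ge m/3$ yields
$$(1-1/b)\,\mathbb EF(\widehat\theta)\le(1+1/b)F(\theta)+\frac2b+\frac{6b\{K(\theta)+1/m\}}s.$$
The lemma follows from $s\ge1$ and $b\ge L/2$. □

Both of our families meet the condition on $K$. Indeed, $|\mathcal Y|\le m$, so the sum is at most $m\cdot m^{-3}\sum_{M\ge0}2^{-M}\le1/m$.

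The two upper bounds use the same comparison level. For $k\le64b^2$, define
$$M_*=\Big\lfloor\frac s{Lkb^2}\Big\rfloor,\qquad y_*=\begin{cases}\lceil L+\log L\rceil,&M_*\ge1,\\ y_0,&M_*=0.\end{cases}$$
By (10), $y_*\in\mathcal Y$. Moreover,
$$L+\log L\le y_*\le L+C\log L.\tag{14}$$
Only the upper bound for $M_*=0$ needs an argument. In that case, (10) gives $A_--L\le\log(2Lkb^2)\le\log(256b^5)$. Hence $L\ge b/4$, and $y_0-L\le C\log b\le C\log L$.

### C.3 Proof of Theorem 3.7

Write $\rho=\rho(y_*)$, $\tau=\tau_{y_*}$ and $S=S_{\pi_\tau}$. By (5) and (12), $S\subseteq\{\|x\|>\rho\}$. Lemma B.1(c) and (14) then give $\lambda\gamma(S)\le1/L$.

We next show that $S$ contains the exterior of a slightly larger ball. Since $\delta\le1/p$, we have $e^{y_*}/\delta\ge1/p\ge e^{L/2}$. By (5), (11) and $k\le\sqrt L$,
$$\frac\tau{\rho^2}=\frac{2\pi e}k\Big(\frac{\|h\|_\infty e^{y_*}}\delta\Big)^{2/k}\ge\frac{c^2e^{\sqrt L}}{\sqrt L}\ge\frac{16}{c^2}$$
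when $L_0$ is large.

Let $R^2=\rho^2+4k\log(1/c)+2$, so that $R\le2\rho$. If $\|x\|=R$, Markov's inequality shows that $\|x-Z_k\|\le4\rho\le c\sqrt\tau$ with probability at least $3/4$. Thus (12) gives
$$\Lambda_{\pi_\tau}(x)\ge\tfrac34\,\delta\,c^{2k}e^{(R^2-\rho^2)/2}=\tfrac{3e}4\,\delta>\delta.$$
Since $\Lambda_{\pi_\tau}$ is convex and is at most $\delta$ at the origin, $S\supseteq\{\|x\|\ge R\}$.

Let $\mu\sim G$ and $X\mid\mu\sim P_\mu$. Then
$$\mathbb P\{\ell_\mu(X)\le\lambda\}=\iint\ell_\mu\mathbf 1(\ell_\mu\le\lambda)\,dG\,d\gamma\le\int\min(\Lambda_G,\lambda)\,d\gamma=r_G.$$
On the other hand, $\ell_\mu(X)>\lambda$ implies $\|X\|>\sqrt{2L}$. Lemma B.1(d) therefore gives
$$Q_G(S^c)\le r_G+R-\sqrt{2L}\le r_G+(R^2-2L)/\sqrt L.$$
By (11), (14) and Lemma B.1(b), $R^2-2L\le Ck\log L$.

Finally, $bK(y_*)/s\le3/L$, because either $K(y_*)=0$ or $s\ge Lb^2$. Lemma C.1 completes the proof. □

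### C.4 Oracle Risks for Spherical Codes

Fix $\mu\ne0$ and $\alpha\in\{1/2,1\}$. Let $U$ and $U_1$ be the uniform distributions on the spheres of radii $\|\mu\|$ and $1$. For points $\nu_1,\dots,\nu_M$ of norm $\|\mu\|$, put
$$G_\nu=\frac\alpha M\sum_{j=1}^M\delta_{\{\nu_j\}}+(1-\alpha)U_1,\qquad\overline G=\alpha U+(1-\alpha)U_1.$$
Write $q_\mu=P_\mu\{\|X\|\le\rho(L)\}$, and let $v_\mu(a)$ be the probability in (6).

**Lemma C.2.** *Let $L\ge L_0$.*

*(a) $r_{\overline G}\ge1-\alpha+\alpha q_\mu-C\epsilon_L$.*

*(b) If $a\ge L$ and $M\lambda\le2Le^a$, then*
$$(1-\alpha)(1-e/\lambda)\le r_{G_\nu}\le1-\alpha+\alpha\{q_\mu-v_\mu(a)\}+C\epsilon_L.$$

*Proof.* The map $G\mapsto r_G$ is concave. Since $\min(\lambda,z)\ge z-z^2/\lambda$ and $\int\Lambda_{U_1}^2d\gamma\le e$, we have $r_{U_1}\ge1-e/\lambda$. This gives the lower bound in (b).

The function $\Lambda_U$ increases with $\|x\|$, so the oracle region for $U$ is $\{\|x\|>t\}$ for some $t$. Its $\gamma$-measure is at most $1/\lambda$ by Markov's inequality. Lemma B.1(c) forces $t\ge\rho(L-2\log L)$. Parts (a) and (d) of that lemma then give
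$$r_U\ge P_\mu(\|X\|\le t)\ge q_\mu-C\epsilon_L.$$
Concavity proves (a).

For the upper bound in (b), take
$$S=\{\|x\|>\rho(L+\log L)\}\cup\bigcup_{j=1}^M\{\ell_{\nu_j}>2L^2e^a\}.$$
Lemma B.1(c) and Markov's inequality give $\lambda\gamma(S)\le2/L$. Rotation invariance and Lemma B.1(a),(d) give $P_{\nu_j}(S^c)\le q_\mu-v_\mu(a)+C\epsilon_L$ for each $j$. Now use $r_{G_\nu}\le\lambda\gamma(S)+Q_{G_\nu}(S^c)$. □

### C.5 Proof of Theorem 3.8

We apply Lemma C.2 with $M=1$, $\alpha=1$ and $a=L$.

(i) Let $\nu_1\sim U$. The normalized risk of the region $S$, averaged over $\nu_1$, is $\lambda\gamma(S)+Q_U(S^c)\ge r_U$. By Lemma C.2, $\operatorname{Reg}(\psi)\ge v_\mu(L)-C\epsilon_L$. Take the supremum over $\mu$.

(ii) Let $G=\delta_{\{\mu\}}$ and $t=\rho(L-3\log L)$. Let $N_0$ count the nulls with $\|X_i\|>t$, and let $N_1$ count the signals with $\|X_i\|\le t$. Whether $\widehat t\le t$ or $\widehat t>t$, the total cost is at least $\delta_A\min(\delta N_0,N_1)$.

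Lemma B.1(c) gives $\delta\,\mathbb EN_0\ge c_0L^2mp$. Since $mp\ge\delta$, it follows that $\mathbb EN_0\ge c_0L^2$. By the inequalities of Chebyshev and Markov,
$$\mathbb P(\delta N_0<N_1)\le\mathbb P(N_0\le\mathbb EN_0/2)+\mathbb P(N_1\ge\delta\,\mathbb EN_0/2)\le C/L^2.$$
As $\mathbb EN_1^2\le2(mp)^2$, Cauchy–Schwarz and Lemma B.1(a),(d) yield
$$\mathbb E\min(\delta N_0,N_1)\ge\mathbb EN_1-Cmp/L\ge mp(q_\mu-C\epsilon_L).$$
Subtract the bound on $r_G$ from Lemma C.2(b) and take the supremum over $\mu$.

For the last assertion, (11) gives $d_L=k\log\{\rho(L)^2/k\}/\sqrt{8L}\ge0$. By Lemma B.3, $V_k(L,L)\to0$ exactly when $d_L\to0$ and $\sigma_L\to0$. Lemma B.1(b) gives
$$1+2L/k\le\rho(L)^2/k\le(1+\sqrt{2L})^2.$$
Both limits therefore hold if $k\log L=o(\sqrt L)$. Conversely, $\sigma_L\to0$ gives $k=o(L)$, and then $d_L\to0$ gives $k=o(\sqrt L)$. It follows that $\log\{\rho(L)^2/k\}\ge\frac12\log L$ eventually, and so $k\log L=o(\sqrt L)$. □

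## D Proofs for Section 4

### D.1 Proof of Theorem 4.2: Lower Bounds

Fix $\psi$, $\mu\ne0$ and $\alpha\in\{1/2,1\}$. Let $M=\lceil Lmp\rceil$, so that $M\lambda\le2Le^A$. Draw $\nu_1,\dots,\nu_M$ independently from $U$.

We generate data from (1) with $G=G_\nu$ as follows. For each $i$, independently draw:

- a signal indicator $\eta_i\sim\mathrm{Bernoulli}(p)$;
- a coin $\zeta_i\sim\mathrm{Bernoulli}(\alpha)$;
- an index $j_i$, uniform on $\{1,\dots,M\}$;
- a vector $\omega_i\sim U_1$ and a noise vector $\varepsilon_i\sim\gamma$.

Set $\mu_i=\eta_i\{\zeta_i\nu_{j_i}+(1-\zeta_i)\omega_i\}$ and $X_i=\mu_i+\varepsilon_i$.

Let $E_i$ be the event that no $l\ne i$ has both $\eta_l=1$ and $j_l=j_i$. Then $\mathbb P(E_i^c)\le mp/M\le1/L$. Condition on all the indices $j_l$ and on $(\eta_l)_{l\ne i}$, which together determine $E_i$. On $E_i$, the observations $(X_l)_{l\ne i}$ are functions of variables independent of $(\eta_i,\zeta_i,\nu_{j_i},\omega_i,\varepsilon_i)$.

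Hence, after conditioning on those observations as well, $(\mu_i,X_i)$ follows model (1) with signal distribution $\overline G$. On $E_i$, the conditional expected cost of the $i$th decision is therefore at least $p\delta_Ar_{\overline G}$. Summing over $i$ gives
$$\frac{\mathbb E_\nu R_{G_\nu}(\psi)}{mp\delta_A}\ge r_{\overline G}-\frac1L.$$
By Lemma C.2 with $a=A$, some realization of $\nu$ satisfies
$$\frac{R_{G_\nu}(\psi)}{mp\delta_A}-r_{G_\nu}\ge\alpha v_\mu(A)-C\epsilon_L.$$
Choose $\mu$ with $v_\mu(A)\ge V_k(L,A)-\epsilon_L$. The case $\alpha=1$ gives the lower bound in (8). For $\alpha=1/2$, Lemma C.2(b) gives $1/3\le r_{G_\nu}\le1$, and (9) follows. □

### D.2 Proof of Theorem 4.2: Upper Bound

Fix $G$. In view of Lemma C.1, it suffices to find one good candidate $\theta$, which may depend on $G$ and $p$.

**Step 1: properties shared by all candidates.** Let $\Lambda_y$ denote $\Lambda_\pi$ for $\pi=N_k(0,g_yI_k)$. By (7),
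$$\Lambda_y(x)=\frac\delta2\exp\Big\{\frac{g_y\{\|x\|^2-\rho(y)^2\}}{2(1+g_y)}\Big\}.$$
We have $g_y/(1+g_y)\ge1-k/\rho(y)^2$. If $\|x\|>\rho(y)+1/\sqrt y$, the exponent therefore exceeds $J'(\rho(y))/\sqrt y\ge\sqrt2>\log4$, and so $\Lambda_y(x)>2\delta$. Since $1-Mw\ge1/2$,
$$S_\theta^c\subseteq\{\|x\|\le\rho(y)+1/\sqrt y\}.\tag{15}$$
On $S_\theta$, either $\Lambda_y>\delta/2$ or the narrow components contribute more than $\delta/2$. Their contribution has $\gamma$-integral $Mw$. Lemma B.1(c) and Markov's inequality give
$$\gamma(S_\theta)\le e^{-y}+2Mw/\delta.\tag{16}$$
Finally, Jensen's inequality gives $\Lambda_{N_k(\nu,I_k/k)}\ge e^{-1/2}\ell_\nu$, and hence
$$\Lambda_{\pi^\theta}\ge\frac w2\sum_{j=1}^M\ell_{\nu_j}.\tag{17}$$

**Step 2: the case $k>64b^2$.** By (16), Lemma C.1 applies with $\theta=\theta_0$ and gives $\operatorname{Reg}(\widehat\psi)\le1+C/L$.

Take $\|\mu\|^2=4A_-\le8b<\sqrt k$. Under $P_\mu$ we have $\log\ell_\mu(X)\sim N(2A_-,4A_-)$. The variable $\|X\|^2$ has variance at most $6k$, and by Lemma B.1(b) its mean is at most $\rho(L)^2-\sqrt{kL}$. Two applications of Chebyshev's inequality give $V_k(L,A_-)\ge1-10/L$. This proves the upper bound in this case.

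From now on, assume $k\le64b^2$.

**Step 3: a random candidate.** For $\|\mu\|\le m-1$, let $\nu(\mu)\in\mathcal N$ be obtained by rounding each coordinate, so that $\|\nu(\mu)-\mu\|\le1/2$. For other $\mu$, set $\nu(\mu)=0$. Let $M=M_*=\lfloor p/(Lw)\rfloor$. Draw $\widetilde\mu_1,\dots,\widetilde\mu_M$ independently from $G$, and put
$$\theta=(y_*,M,\nu(\widetilde\mu_1),\dots,\nu(\widetilde\mu_M)).$$
This is a candidate, because $Mw\le p/L\le1/2$.

For every draw, (14) and (16) give $\lambda\gamma(S_\theta)\le3/L$. If $M=0$, then $\theta=\theta_0$ and $K(\theta)=0$. If $M\ge1$, then $|\mathcal N|\le(2m\sqrt k+1)^k$ gives $K(\theta)\le6Mkb$. In both cases $bK(\theta)/s\le6/L$. Applying Lemma C.1 to each draw and averaging, we obtain
$$\frac{R_G(\widehat\psi)}{mp\delta_A}\le\mathbb E_\theta Q_G(S_\theta^c)+\frac CL.\tag{18}$$

**Step 4: truncation of the likelihood ratio.** Let $T=\delta/w=e^{A_-}/(kb^2)$. Define
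$$\mathcal D=\{(\mu,x):\|\mu\|\le m-1,\ \ell_\mu(x)\le T,\ \ell_\mu(x)\le L\,\ell_{\nu(\mu)}(x)\},$$
$$u(x)=\int\ell_\mu(x)\mathbf 1_{\mathcal D}(\mu,x)\,G(d\mu).$$
Then $u\le\min(T,\Lambda_G)$. Let $B$ be the ball in (15) with $y=y_*$. Its radius is at most $\rho(L)+C\epsilon_L$, by (14) and Lemma B.1(a). For $\mu\sim G$ and $X\mid\mu\sim P_\mu$, (15) gives
$$Q_G(S_\theta^c)\le\mathbb P\{(\mu,X)\notin\mathcal D,\ X\in B\}+\int_{S_\theta^c}u\,d\gamma.\tag{19}$$

Three estimates, each uniform in $\mu$, control the first term.

- We have $\log T\ge b/4$ and $0\le A_--\log T\le C\log b$. Hence Lemma B.1(d) gives $P_\mu(\ell_\mu>T,\ X\in B)\le V_k(L,A_-)+C\epsilon_L$.
- If $\|\mu\|\le m-1$, then $\mathbb E_\mu(\ell_\mu/\ell_{\nu(\mu)})=e^{\|\mu-\nu(\mu)\|^2}\le e^{1/4}$. Thus $P_\mu(\ell_\mu>L\,\ell_{\nu(\mu)})\le2/L$.
- If $\|\mu\|>m-1$, then $P_\mu(\ell_\mu\le T)\le T^{1/2}\,\mathbb E_\mu\ell_\mu^{-1/2}\le me^{-(m-1)^2/8}\le1/L$.

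The first term in (19) is therefore at most $V_k(L,A_-)+C\epsilon_L$.

**Step 5: soft covering.** Put $u_0=16L^2\lambda\ge8L^2\delta/p$. We claim that
$$\mathbb P_\theta(x\notin S_\theta)\le1/L\qquad\text{whenever }u(x)\ge u_0,\tag{20}$$
where the probability refers to the draw in Step 3.

If $M=0$, then $p<Lw$. Hence $u\le T<L\delta/p<u_0$ everywhere, and there is nothing to prove.

If $M\ge1$, then $M\ge p/(2Lw)$, so $u(x)\ge u_0$ implies $Mu(x)\ge4LT$. Consider
$$Y=\sum_{j=1}^M\ell_{\widetilde\mu_j}(x)\mathbf 1_{\mathcal D}(\widetilde\mu_j,x).$$
Its summands are independent and lie in $[0,T]$. It therefore has mean $Mu(x)$ and variance at most $MTu(x)$. By (17) and the definition of $\mathcal D$, we have $\Lambda_{\pi^\theta}(x)\ge wY/(2L)$. Thus $x\notin S_\theta$ forces $Y\le2LT\le Mu(x)/2$. By Chebyshev's inequality, this has probability at most $4T/\{Mu(x)\}\le1/L$, which proves (20).

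Fubini's theorem, (20) and Lemma B.2 now give
$$\mathbb E_\theta\int_{S_\theta^c}u\,d\gamma\le\int_{\{u<u_0\}}u\,d\gamma+\frac1L\le\int\min(\Lambda_G,u_0)\,d\gamma+\frac1L\le r_G+C\epsilon_L.$$
Together with (18), (19) and Step 4, this yields
$$\frac{R_G(\widehat\psi)}{mp\delta_A}\le r_G+V_k(L,A_-)+C\epsilon_L.$$
As $G$ was arbitrary, the upper bound in (8) follows. □

### D.3 Proof of Theorem 4.3

Lemma B.1(d) gives
$$0\le V_k(L,A_-)-V_k(L,A)\le\frac{\log(1/\delta_-)}{\sqrt{A_-}}=o(1).$$
Both ends of (8) therefore equal $V_k(L,A)+o(1)$. The theorem follows from Lemma B.3 with $a=A$. □

### D.4 Proof of Corollary 4.4

In each case, $L\to\infty$ and Assumption 3.3 holds for all large $m$. Define the strictly increasing function
$$\varphi(v)=\frac v2-\frac k2\log\Big(1+\frac vk\Big),\qquad v\ge0.$$
Then $v_*=\rho(L)^2-k$ solves $\varphi(v_*)=L$. For $a\in\{A,A_-\}$ we have $a\sim b$ and
$$d_a=\frac{v_*-2a}{\sqrt{8a}},\qquad\frac{d_a}{\sigma_a}=\frac{v_*-2a}{\sqrt{2k}}.$$
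By (8) and Lemma B.3, it suffices to evaluate these quantities.

(i) The function $\frac\kappa2\log(1+2/\kappa)$ increases strictly from zero to one, so $\kappa_\beta$ is well defined. Passing to subsequences, assume $k/b\to\kappa\in[0,\infty]$.

If $\kappa<\infty$, then $\varphi(zb)/b\to\frac z2-\frac\kappa2\log(1+z/\kappa)$, where the second term is zero for $\kappa=0$. Since $L/b\to\beta$, the ratio $v_*/b$ converges to the point $z$ at which this limit equals $\beta$. That point is below $2$ for $\kappa<\kappa_\beta$ and above $2$ for $\kappa>\kappa_\beta$. Thus $d_a\to-\infty$ in the first case and $d_a\to\infty$ in the second, while $\sigma_a$ stays bounded.

If $\kappa=\infty$, then $v_*\ge2\sqrt{kL}$ and $\sqrt{kL}/b\to\infty$. Hence $d_a\to\infty$ and $d_a/\sigma_a\to\infty$.

(ii) The hypothesis implies $k/b\to\kappa_\beta$, so $v_*\sim2b$ by the argument in (i). Moreover,
$$\varphi(v_*)-\varphi(2A)=\frac k2\log\Big(1+\frac{2A}k\Big)-\log\frac{mp}{1-p}=\{x+o(1)\}\sqrt b.$$
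Between $v_*$ and $2A$, the derivative $\varphi'(v)=v/\{2(k+v)\}$ tends to $1/(\kappa_\beta+2)$. The mean value theorem gives $d_A\to(\kappa_\beta+2)x/\sqrt8$. Also $\sigma_A\to\sqrt{\kappa_\beta}/2$. The function $\Psi$ is Lipschitz in both arguments, so Theorem 4.3 gives the claim.

(iii) Here $L\sim\log(1/p)$ and $L=o(b)$. By Lemma B.1(b), $v_*=2\sqrt{kL}+o(b)$.

If $\limsup kL/b^2<1$, then $\limsup(v_*-2a)/b<0$ and $\sqrt k=o(b)$. Hence $d_a+t\sigma_a\to-\infty$ for every $t$.

If $\liminf kL/b^2>1$, then $\liminf(v_*-2a)/\sqrt{kL}>0$. Hence $d_a\to\infty$ and $d_a/\sigma_a\to\infty$.

(iv) Here $A_-=A$, $L\sim b$ and $A-L=o(\sqrt L)$. Lemma B.1(d) gives $V_k(L,A)=V_k(L,L)+o(1)$. The claim follows from (8) and the last assertion of Theorem 3.8. □
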